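# Fixed-Seed Particle Filters Can Need One Weight Moment per Time Step to Converge Uniformly in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbalawata and Särkkä showed that two or four moments of the importance weights make a particle filter converge at every time, for each fixed measurement record. In this paper, we determine how far this extends to all records in a compact set when the random numbers are held fixed. We consider multinomial resampling by inversion, importance distributions that do not depend on the data, and weights that are Lipschitz in the data and whose envelope has bounded conditional moments of order $p\ge2$. With sorted particles, uniform convergence in mean square up to time $t$ is guaranteed if and only if $t\le p$. Almost sure uniform convergence of independent runs is guaranteed if and only if $t\le p-1$. With unsorted particles, the mean square horizon is $(1+\log2)p+O(1)$ in the worst case over measurement dimensions. The lower bounds come from a null of the importance density. In particular, we give a scalar model with bounded fourth weight moments in which the filter converges almost surely for each record, although almost surely it fails at time five on a dense $G_\delta$ set of records.

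## 1. Introduction

A particle filter approximates the conditional distribution of a hidden state by $N$ random samples, which are repeatedly moved, weighted and resampled. The underlying state space model is

$$
x_0\sim f_0(x_0),\qquad x_s\sim f_s(x_s\mid x_{s-1}),\qquad y_s\sim g_s(y_s\mid x_s),
$$

with states $x_s\in\mathbb R^n$ and measurements $y_s\in\mathbb R^m$. The samples are drawn from an importance density $q_s$ and receive the weights $g_sf_s/q_s$.

The classical $L^r$ theory assumes bounded weights (see, e.g., [1, 2]). Mbalawata and Särkkä [3] replaced this assumption by moment conditions. Two moments give mean square convergence, and four give $L^4$ convergence and almost sure weak convergence. The order of the moment does not depend on time. Later results for unbounded weights include [4, 5] for importance sampling and [6] for sequential Monte Carlo.

These results concern one record $y=y_{1:t}$ at a time. Bounds that are uniform in a parameter, such as those in [7], have the supremum outside the expectation. The supremum is needed inside when the random numbers are fixed and the input is chosen afterwards, as in simulated likelihood maximization or worst-case testing.

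Without resampling, this costs little: for weights continuous in the input, an integrable envelope gives a uniform law of large numbers [8, 9]. Resampling makes the output discontinuous in the input. This has motivated sorting and coupling the particles [10, 11], and restricting the parameter to a finite grid [12]. We know of no earlier determination of the moments needed in the presence of resampling.

In this paper, we show that their order grows linearly with time. Let $\Delta_t^N$ be the largest error for a bounded test function over all times up to $t$ and all records in a compact set. We assume that $q_s$ does not depend on the data, that the weights are Lipschitz in the data, and that their envelope has bounded conditional moments of order $p\ge2$. Put

$$
\ell_1(p)=1,\qquad \ell_{s+1}(p)=\ell_s(p)+\max\Big\{\frac12,\frac{\ell_s(p)}p\Big\}.\tag{1}
$$

For multinomial resampling by inversion, we obtain the following conditions.

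| Particles | Conclusion | Condition | $p=2$ | $p=4$ |
|---|---|---|---|---|
| sorted | $\Delta_t^N\to0$ in mean square | $t\le p$ | $t\le2$ | $t\le4$ |
| sorted | $\Delta_t^N\to0$ a.s. for independent runs | $t\le p-1$ | $t=1$ | $t\le3$ |
| sorted | $\mathrm E[(\Delta_t^N)^r]\le N^{-r/2+o(1)}$ | $\max\{2t,t+r/2\}\le p$ | $t=1$ for $r=2$ | $t\le2$ for $r=4$ |
| unsorted | $\Delta_t^N\to0$ in mean square | $\ell_t(p)<p$ | $t\le2$ | $t\le6$ |

Each condition is sufficient. When it fails, we construct a model that satisfies the assumptions and violates the conclusion. The only exception is the boundary case $\ell_t(p)=p$, which we leave open. The examples for sorted particles are scalar, while those for unsorted particles use measurements of dimension up to $2^{t-1}$.

The mechanism is that the measurements decide which ancestor each particle receives. They can therefore search through many combinations of the stored random numbers, and select one that lands very near a null of $q_t$. With sorting, each step multiplies the number of combinations by order $N$. Without sorting, the factor is $\sqrt N$ at first. It increases once the search can produce heavy particles, which displace the resampling intervals of the others.

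Ng and Jordan [13] observed, in policy search, that uniform convergence under a fixed seed depends on how a simulator uses its random numbers. Our exceptional records are analogous to the exceptional times of [14]. The proofs use the fixed-record induction of [1, 3], a counting argument in the spirit of sample compression [15], and the second moment method.

## 2. Particle Filtering with a Fixed Seed

Fix a horizon $t$, and let $y$ range over a compact set $K\subset\mathbb R^d$. Write $(\pi,\phi)=\int\phi\,\mathrm d\pi$, $\|\phi\|=\sup|\phi|$, and

$$
w_s^y(x',x)=\frac{g_s(y_s\mid x')f_s(x'\mid x)}{q_s(x'\mid x)},\qquad Q_s^y\phi(x)=\mathrm E[w_s^y(x',x)\phi(x')\mid x],
$$

where $x'\sim q_s(\cdot\mid x)$. We require $q_s>0$ almost everywhere on $\{g_sf_s>0\}$. The filtering measures then satisfy

$$
(\hat\pi_{s|s},\phi)=(\pi_{s-1|s-1},Q_s^y\phi),\qquad (\pi_{s|s},\phi)=\frac{(\hat\pi_{s|s},\phi)}{(\hat\pi_{s|s},1)}.\tag{2}
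$$

The *seed* consists of independent variables $x_0^{(i)}$, $U_s^{(i)}$ and $V_s^{(i)}$, for $i\le N$ and $s\le t$. Here $x_0^{(i)}\sim f_0$ and $V_s^{(i)}$ is uniform on $(0,1)$. For each $s$, the $U_s^{(i)}$ have a common law, and a measurable map $\Psi_s$ satisfies $\Psi_s(x,U_s^{(i)})\sim q_s(\cdot\mid x)$. The same seed is used for every $y$.

**Algorithm 1 (Particle filter with resampling by inversion).** For $s=1,\dots,t$:

- Set $\tilde x_s^{(i)}=\Psi_s(x_{s-1}^{(i)},U_s^{(i)})$ and $w_s^{(i)}=w_s^y(\tilde x_s^{(i)},x_{s-1}^{(i)})$.
- Normalize the weights to $\tilde w_s^{(i)}$, using equal weights if all of them vanish. Put
$$\hat\pi^N_{s|s}=\frac1N\sum_iw_s^{(i)}\delta_{\tilde x_s^{(i)}},\qquad \tilde\pi^N_{s|s}=\sum_i\tilde w_s^{(i)}\delta_{\tilde x_s^{(i)}}.$$
- List the particles in an order that is a measurable function of their positions. In this order, divide $[0,1)$ into half-open intervals of lengths $\tilde w_s^{(i)}$.
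- Let the ancestor $A_s^{(i)}$ be the index of the particle whose interval contains $V_s^{(i)}$. Set $x_s^{(i)}=\tilde x_s^{(A_s^{(i)})}$ and $\pi^N_{s|s}=N^{-1}\sum_i\delta_{x_s^{(i)}}$.

The filter is *unsorted* if the order is that of the indices. It is *sorted* if the state is scalar and the order is increasing, with ties broken by index. For a fixed $y$, every order gives the standard filter of [3] with multinomial resampling.

For a Borel function with $\|\phi\|\le1$, define

$$
\Delta_t^N=\max_{s\le t}\,\sup_{y\in K}\big|(\pi^N_{s|s},\phi)-(\pi_{s|s},\phi)\big|.
$$

We take the probability space to be complete, so that this supremum is measurable.

A *lineage* of length $s$ is a sequence of indices $\lambda=(i_1,\dots,i_s)$. Its positions are

$$
z_0=x_0^{(i_1)},\qquad z_u=\Psi_u(z_{u-1},U_u^{(i_u)}),\quad 1\le u\le s,
$$

and they do not depend on $y$. Its *own random numbers* are $x_0^{(i_1)}$, the $U_u^{(i_u)}$ for $u\le s$, and the $V_u^{(i_{u+1})}$ for $u<s$.

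The lineage is *realized* at $y$ if $A_u^{(i_{u+1})}=i_u$ for all $u<s$. In that case, particle $i_s$ has position $z_s$ and weight $w_s^y(z_s,z_{s-1})$ at time $s$. Every particle is the end of a realized lineage.

Below, $c$ and $C$ denote positive constants that do not depend on $N$, $y$ or the level $M$.

## 3. Uniform Convergence for an Arbitrary Order

We use the following assumptions, for $1\le s\le t$.

**Assumption 3.1.** The densities $f_0$ and $q_s$ and the maps $\Psi_s$ do not depend on $y$, and $(\hat\pi_{s|s},1)\ge c_*>0$ on $K$.

**Assumption 3.2.** There are functions $L_s(x',x)$ with $\sup_x\mathrm E[L_s\mid x]<\infty$ such that $|w_s^y-w_s^{y'}|\le L_s|y-y'|$ for $y,y'\in K$.

**Assumption 3.3.** For some $p\ge2$, the envelope $W_s=\sup_{y\in K}w_s^y$ satisfies $\sup_x\mathrm E[W_s^p\mid x]<\infty$.

Assumption 3.2 holds if $g_s$ is Lipschitz in $y_s$ uniformly in the state, because $\mathrm E[f_s/q_s\mid x]\le1$. If $g_s$ is bounded above and away from zero, Assumption 3.3 with $p=2$ or $4$ is the moment condition of [3]. The upper bounds use only these three assumptions, so $y$ may also contain static parameters of $f_s$ and $g_s$, $s\ge1$.

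**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold, and let Algorithm 1 use any order.*

*(i) For all $\varepsilon,\beta>0$ there is $C$ such that, for large $N$ and $N^{1/2+\varepsilon}\le M\le N$,*

$$
\mathrm P(\Delta_t^N>CM/N)\le CN^tM^{-p}+N^{-\beta}.
$$

*(ii) If $p\ge t$, then $\Delta_t^N\to0$ in $L^r$ for every $r<\infty$.*

*(iii) If $p\ge t+1$, then $\Delta_t^N\to0$ almost surely, for any joint law of the seeds for different $N$. Moreover, almost surely, $\pi^N_{t|t}\to\pi_{t|t}$ weakly for all $y\in K$.*

*(iv) If $r\ge1$ and $p\ge\max\{2t,t+r/2\}$, then $\mathrm E[(\Delta_t^N)^r]\le N^{-r/2+o(1)}$.*

*Proof.* Let $W_s^*$ have the law of $W_s(z_s,z_{s-1})$ along a lineage. This law does not depend on $N$, and it has a finite $p$th moment. If the envelope is at most $M$ along every lineage, then truncating the weights at $M$ changes nothing, for any $y$. Lemma 3.5 below therefore gives

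$$
\mathrm P(\Delta_t^N>CM/N)\le N^{-\beta}+\sum_{s\le t}N^s\,\mathrm P(W_s^*>M).\tag{3}
$$

Markov's inequality proves (i).

Now take $\beta=2$ and $M=\delta N$, with any fixed $\delta\in(0,1)$. The right side of (3) tends to zero if the $W_s^*$ have finite moments of order $t$. It is summable in $N$ if they have finite moments of order $t+1$. Since $\Delta_t^N\le2$, we get (ii). The Borel–Cantelli lemma, applied also to a countable convergence-determining family of test functions, gives (iii).

For (iv), the function $(M/N)^rN^tM^{-p}$ is monotone in $M$. It is at most $N^{-r/2}$ at both $M=\sqrt N$ and $M=N$. Summing (i) over dyadic levels, with $\beta=r$, gives

$$
\mathrm E[(\Delta_t^N)^r]\le CN^{-r/2+r\varepsilon}+CN^{-r/2}\log N.\qquad\square
$$

**Lemma 3.5.** *Let Assumptions 3.1–3.3 hold and let $\varepsilon,\beta>0$. There is $C$ such that the following holds for large $N$ and $N^{1/2+\varepsilon}\le M\le N$. With probability at least $1-N^{-\beta}$, the filter with weights $\min\{w_s^y,M\}$ satisfies*

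$$
\big|(\pi^N_{s|s},\phi)-(\pi_{s|s},\phi)\big|\le\frac{CM}N,\qquad \max_{j\le N}\Big|\sum_{i\le j}\tilde w_s^{(i)}-\frac jN\Big|\le\frac{CM}N\tag{4}
$$

*for all $y\in K$ and $s\le t$.*

*Proof.* We may suppose that $M/N$ is below a small constant, since otherwise (4) is trivial. All particle weights in this proof are truncated at $M$.

Consider at most $N$ independent variables with $|\xi_i|\le M$ and $\mathrm E\xi_i^2\le C_0$. Bennett's inequality [16] implies, for $\tau>0$,

$$
\mathrm P\Big(\Big|\sum_i(\xi_i-\mathrm E\xi_i)\Big|>2\tau M\Big)\le2\Big(\frac{eC_0N}{4\tau M^2}\Big)^{\tau}.\tag{5}
$$

For any $D$, a sufficiently large constant $\tau$ makes the right side at most $N^{-D}$.

*Step 1: runs with a few prescribed ancestors.* Let $S$ be a deterministic set of at most $d$ triples $(s,i,j)$ with distinct pairs $(s,i)$. The *run $(y,S)$* is the truncated filter at $y$, except that $A_s^{(i)}$ is set to $j$ for each $(s,i,j)\in S$. We claim that for every $D$ there is $C$ such that each such run satisfies (4) and

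$$
\sum_iw_s^{(i)}\ge c_*N/2,\qquad s\le t,\tag{6}
$$

outside an event of probability $N^{-D}$.

Let $\psi$ be deterministic with $\|\psi\|\le1$. Truncation changes a conditional mean by at most $C/M\le CM/N$. The prescribed ancestors change $(\pi^N_{s|s},\psi)$ by at most $2d/N$. Apply (5) to the initial sample, and conditionally to each sampling and resampling step. It shows that the three differences

$$
(\pi^N_{0|0}-\pi_{0|0},\psi),\qquad(\hat\pi^N_{s|s},\psi)-(\pi^N_{s-1|s-1},Q_s^y\psi),\qquad(\pi^N_{s|s}-\tilde\pi^N_{s|s},\psi)
$$

are $O(M/N)$, with failure probability below any prescribed power of $1/N$. We also have $\|Q_s^y\psi\|\le C$ and

$$
|(\tilde\pi^N_{s|s}-\pi_{s|s},\psi)|\le c_*^{-1}\Big(|(\hat\pi^N_{s|s}-\hat\pi_{s|s},1)|+|(\hat\pi^N_{s|s}-\hat\pi_{s|s},\psi)|\Big).
$$

Induction on $s$ now proves (6) and the first part of (4).

For the second part, condition on the weighted particles at time $s-1$, or on nothing if $s=1$. Apart from at most $d$ indices, the weights at time $s$ are then independent and identically distributed, say with mean $\mu$. By (5) and a union bound, $|\sum_{i\le j}w_s^{(i)}-j\mu|\le CM$ for all $j$, with the required probability. Together with (6), this proves the claim.

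*Step 2: near ties.* Put $\beta'=\beta+t+1$. By Markov's inequality, $L_s\le N^{\beta'}$ along all lineages, outside an event of probability $O(N^{-\beta-1})$.

For a constant $\nu$ to be chosen, take an $N^{-\nu}$-net $K_N\subset K$ with $O(N^{\nu d})$ points, and put $\eta=N^{\beta'+1-\nu}$. There are $O(N^{(\nu+2)d})$ runs $(y',S)$ with $y'\in K_N$.

Call $(s,i)$ a *near tie* of a run if $V_s^{(i)}$ is within $\eta$ of an endpoint of an interval at time $s$. These endpoints are determined before the $V_s^{(i)}$ are used. If we reveal the uniforms in lexicographic order, each pair is therefore a near tie with conditional probability at most $4N\eta$. The probability that some run on the net has more than $d$ near ties is at most

$$
CN^{(\nu+2)d}(4tN^2\eta)^{d+1}\le CN^{-\nu+2d+(d+1)(\beta'+3)}.
$$

Choose $\nu$ to make this $O(N^{-\beta-1})$, and use Step 1 with $D=(\nu+2)d+\beta+1$. With probability at least $1-N^{-\beta}$, the bound on $L_s$ holds, and every run on the net satisfies (4) and (6) and has at most $d$ near ties. We work on this event.

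*Step 3: every record is represented on the net.* Fix $y\in K$ and $y'\in K_N$ with $|y-y'|\le N^{-\nu}$. In the truncated filter at $y$, call $(s,i)$ a *disagreement* if reweighting the same time-$s$ particles with $y'$ would change $A_s^{(i)}$.

Let $S$ contain the first $d$ disagreements in lexicographic order, or all of them if there are fewer, together with the ancestors chosen at $y$. The run $(y',S)$ then has the same particles as the filter at $y$ until disagreement number $d+1$, if there is one.

While the particles agree, their order agrees, and their weights differ by at most $N^{\beta'-\nu}$ each. By (6) for the run $(y',S)$, corresponding sums of normalized weights differ by at most $4N^{\beta'-\nu}/c_*\le\eta$. If there were $d+1$ disagreements, each of the first $d+1$ would thus be a near tie of $(y',S)$. This is impossible, so the particles agree throughout.

Finally, (2) and Assumptions 3.1–3.3 show by induction that $(\pi_{s|s},\phi)$ is Lipschitz in $y$. Hence (4) passes from the run $(y',S)$ to the filter at $y$. $\square$

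## 4. Uniform Convergence for Unsorted Particles

Without sorting, the second part of (4) limits the ancestors that a particle can receive. This lengthens the horizon.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let the filter be unsorted, and suppose that $\ell_t(p)<p$. Then, for every $\varepsilon>0$,*

$$
\mathrm P\Big(\Delta_t^N>N^{\max\{1/2,\,\ell_t(p)/p\}-1+\varepsilon}\Big)\to0.
$$

*In particular, $\Delta_t^N\to0$ in $L^r$ for every $r<\infty$.*

*Proof.* Write $\ell_s=\ell_s(p)$, and put

$$
\varepsilon_s=2^s\delta,\qquad M_s=N^{\max\{1/2,\ell_s/p\}+\varepsilon_s}.
$$

Choose $\delta>0$ so small that $\varepsilon_t<\varepsilon$ and $M_t\le N$. The levels $M_s$ increase with $s$, and $N\prod_{u<s}M_u\le N^{\ell_s+\varepsilon_s}$. With probability tending to one, the conclusion of Lemma 3.5 holds at all these levels, with a common constant $C_1$.

Call a lineage of length $s$ *admissible* if

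$$
|NV_u^{(i_{u+1})}-i_u|\le(C_1+1)M_u\qquad\text{for all }u<s.
$$

Admissibility is independent of the positions of the lineage. The expected number of admissible lineages with $W_s(z_s,z_{s-1})>M_s$ is therefore at most

$$
CN^s\prod_{u<s}\frac{M_u}N\cdot M_s^{-p}\le CN^{-(p-1)\varepsilon_s}\to0.
$$

We may thus suppose that there are none, for any $s\le t$.

Fix $y$, and suppose that all realized lineages of length at most $s$ are admissible, as is true for $s=1$. All weights up to time $s$ are then at most $M_s$. The filter thus agrees up to that time with its truncation at $M_s$.

By (4), the interval of particle $j$ lies within $(C_1M_s+1)/N$ of $j/N$. Hence the realized lineages of length $s+1$ are admissible. By induction, the filter agrees with its truncation at $M_t$ for every $y$, and $\Delta_t^N\le C_1M_t/N$. $\square$

**Remark 4.2.** For $p=2$, the sequence (1) begins $1,\ 1.5,\ 2.25$. For $p=4$, we have $\ell_6=125/32<4<\ell_7$.

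In general, $\ell_s=(s+1)/2$ until it reaches $p/2$, at time $\lceil p-1\rceil$. After that it is multiplied by $1+1/p$ at each step. The last time with $\ell_t(p)<p$ is therefore $(1+\log2)p+O(1)$.

## 5. Analytical Examples

### 5.1. An Importance Distribution with a Null

Fix $a>2$ and put $\alpha=a/(a-1)\in(1,2)$. Let the states be independent and uniform on $[-1,1]$, so that $f_s\equiv1/2$ and the exact filter has no memory. Take

$$
q(x'\mid x)=\frac\alpha2|x'|^{\alpha-1}\Big(1+\frac{xx'}2\Big).\tag{7}
$$

This density is at most $3/2$, and its null is of the same type as that of the Gamma density in [3]. Its distribution function is

$$
G(x'\mid x)=G(x'\mid0)-c_\alpha x\,(1-|x'|^{\alpha+1}),\qquad c_\alpha=\frac{\alpha}{4(\alpha+1)}.\tag{8}
$$

We sample by inversion, $\Psi(x,U)=G^{-1}(U\mid x)$, with $U$ uniform. The random number that hits the null is $1/2-c_\alpha x$, so it depends on the parent $x$.

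Write $v=f/q$. Then $\mathrm E[v\mid x]=1$. Since $\mathrm P(|x'|\le\rho\mid x)=\rho^\alpha$, we have, uniformly in $x$,

$$
\mathrm P(v>M\mid x)=(1+o(1))(\alpha M)^{-a}\qquad\text{as }M\to\infty.\tag{9}
$$

Thus $v$ has bounded conditional moments of exactly the orders $p<a$.

Fix $\delta\in(0,1]$. For a lineage $\lambda$ of length $s$, let $H_\lambda(M)$ be the event

$$
z_1,\dots,z_{s-1}\in[\tfrac14,\tfrac12],\qquad M\le v(z_s,z_{s-1})\le(1+\delta)M.
$$

The next lemma shows that these events are pairwise independent up to a constant factor in the upper bound, even when the lineages share random numbers.

**Lemma 5.1.** *For large $M$ and distinct lineages $\lambda,\lambda'$ of the same length $s\le t$,*

$$
cM^{-a}\le\mathrm P(H_\lambda(M))\le CM^{-a},\qquad\mathrm P\big(H_\lambda(M)\cap H_{\lambda'}(M)\big)\le CM^{-2a}.
$$

*Proof.* The first statement follows from (9), since $q$ is bounded away from zero for $x'\in[1/4,1/2]$. If $i_s\ne i_s'$, the last steps are conditionally independent, and the second statement also follows from (9).

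Suppose that $i_s=i_s'$, and let $u<s$ be the last time at which the indices differ. The inequality $v(z_s,z_{s-1})\ge M$ implies $|z_s|^\alpha\le CM^{-a}$, and hence

$$
|U_s^{(i_s)}-\tfrac12+c_\alpha z_{s-1}|\le CM^{-a}.
$$

On the intersection of the two events, we therefore have $|z_{s-1}-z'_{s-1}|\le CM^{-a}$.

If $z=\Psi(x,U)$, $z'=\Psi(x',U)$ and $|z|\le1/2$, then (8) gives

$$
\tfrac34c_\alpha|x-x'|\le|G(z\mid x)-G(z\mid x')|=|G(z'\mid x')-G(z\mid x')|\le\tfrac32|z-z'|.
$$

Applying this at times $s-1,\dots,u+1$ yields $|z_u-z_u'|\le CM^{-a}$. This event has probability $O(M^{-a})$, because $z_u$ and $z_u'$ are conditionally independent with bounded densities. It is determined before time $s$, so the requirement $v(z_s,z_{s-1})\ge M$ contributes a further factor $O(M^{-a})$. $\square$

In both examples we count *candidates*, which are defined through their own random numbers only. A candidate is *successful* if a specified choice of $y$ realizes it and produces a large error. Let $Z$ and $Z'\le Z$ be the numbers of candidates and of successful candidates. If each candidate succeeds with conditional probability at least $\theta$, the Cauchy–Schwarz inequality gives

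$$
\mathrm P(Z'>0)\ge\frac{(\mathrm EZ')^2}{\mathrm E[Z'^2]}\ge\theta^2\frac{(\mathrm EZ)^2}{\mathrm E[Z^2]}.\tag{10}
$$

### 5.2. Sorted Particles

Complete the model by

$$
g(y\mid x)=\tfrac12\big(1+\tfrac12xy\big),\qquad y\in[-1,1],
$$

and let $K=[-1,1]^t$. Assumptions 3.1–3.3 hold for every $p\in[2,a)$. We have $(\hat\pi_{s|s},1)=1/2$, and $\pi_{s|s}$ has distribution function

$$
F_{y_s}(x)=\frac{1+x}2-\frac{y_s(1-x^2)}8.
$$

For $\phi(x)=|x|-1/2$, the exact value is $(\pi_{s|s},\phi)=0$ for every record.

**Theorem 5.2.** *Consider the sorted filter for this model.*

*(i) Let $J\subset K$ be a box with nonempty interior, and let $M=M_N\le N$ satisfy $M/\sqrt N\to\infty$. There is $c>0$ such that, with probability at least*

$$
(1-o(1))\,\frac{cN^tM^{-a}}{1+cN^tM^{-a}},
$$

*the box $J$ contains a nonempty open set of records on which $(\pi^N_{t|t},\phi)\le-M/(50N)$.*

*(ii) Suppose either that $a<t$, or that $a\le t+1$ and the seeds for different $N$ are independent. Then, almost surely, there is a dense $G_\delta$ subset of $K$ on which $\pi^N_{t|t}$ does not converge weakly to $\pi_{t|t}$.*

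*Proof.* Write $J=\prod_s[y_s^-,y_s^+]$ and take $\delta=1$.

*Step 1: candidates.* A lineage of length $t$ is a candidate if $H_\lambda(M)$ holds and, for every $s<t$, the number $V_s^{(i_{s+1})}$ lies in the middle third of

$$
[F_{y_s^+}(z_s),\,F_{y_s^-}(z_s)].
$$

On $H_\lambda(M)$, this interval has length at least $3(y_s^+-y_s^-)/32$. Lemma 5.1 thus gives $\mathrm EZ\ge cN^tM^{-a}$.

Two lineages that differ at every time have disjoint sets of own random numbers, so their candidacies are independent. There are at most $tN^{2t-1}$ other pairs. Lemma 5.1 therefore gives

$$
\mathrm E[Z^2]\le\mathrm EZ+(1+C/N)(\mathrm EZ)^2.\tag{11}
$$

*Step 2: realizing a candidate.* Condition on the own random numbers of a candidate. The remaining numbers, which we call *free*, keep their original joint law. We choose $y_1,\dots,y_{t-1}$ in turn, each before the free uniforms of its resampling step are revealed. All estimates below are uniform in the conditioning.

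Suppose that the earlier choices have realized $(i_1,\dots,i_s)$, where $s<t$. Particle $i_s$ is then at $z_s\in[1/4,1/2]$ and has bounded weight. Given the past, the other particles are independent. Whatever its parent, each satisfies

$$
\mathrm E[w^y\psi(\tilde x)]=\tfrac12\int\psi\,\mathrm dF_{y_s}
$$

for fixed $y_s$ and bounded $\psi$. The corresponding variances are bounded because $a>2$.

Let $\mu(y_s)$ be the midpoint of the resampling interval of particle $i_s$. By Chebyshev's inequality,

$$
\mu(y_s^\pm)=F_{y_s^\pm}(z_s)+O_{\mathrm P}(N^{-1/2}).
$$

With probability $1-o(1)$, it follows that $\mu(y_s^+)<V_s^{(i_{s+1})}<\mu(y_s^-)$. The function $\mu$ is a ratio of affine functions with a positive denominator. Hence there is a unique $y_s\in(y_s^-,y_s^+)$ with $\mu(y_s)=V_s^{(i_{s+1})}$. This choice gives $A_s^{(i_{s+1})}=i_s$.

*Step 3: the error.* Let $y_t$ be the midpoint of $[y_t^-,y_t^+]$. Particle $i_t$ has weight in $[M/4,3M/2]$, and $\phi(z_t)\le-1/4$ for large $N$. The other particles satisfy

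$$
\sum_{i\ne i_t}w_t^{(i)}\phi(\tilde x_t^{(i)})=O_{\mathrm P}(\sqrt N),\qquad\sum_{i\ne i_t}w_t^{(i)}=\frac N2+O_{\mathrm P}(\sqrt N).
$$

The last resampling step adds an error $O_{\mathrm P}(N^{-1/2})$. Since $M/\sqrt N\to\infty$ and $M\le N$, we obtain $(\pi^N_{t|t},\phi)\le-M/(50N)$ with probability $1-o(1)$.

At the chosen record, almost surely no uniform is an endpoint of an interval. Indeed, the candidate's uniforms are midpoints, and the free uniforms are independent of the endpoints at their own time. By induction on $s$, all ancestors are constant in a neighbourhood of this record, and hence so is $\pi^N_{t|t}$. Now (i) follows from (10) and (11), with $\theta=1-o(1)$.

*Step 4: exceptional records.* Let $O_N$ be the interior of $\{y:(\pi^N_{t|t},\phi)\le-1/50\}$, and apply (i) with $M=N$.

If $a<t$, then $\mathrm P(O_N\cap J\ne\emptyset)\to1$. If $a\le t+1$, these probabilities have a divergent sum, and the second Borel–Cantelli lemma applies to independent seeds. In either case, almost surely, every nondegenerate rational box meets infinitely many $O_N$.

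By Baire's theorem, $\bigcap_k\bigcup_{N\ge k}O_N$ is a dense $G_\delta$ set. Since $\phi$ is bounded and continuous, weak convergence fails on it. $\square$

**Corollary 5.3.** *For sorted filters and $p\ge2$, none of the conditions on $p$ in Theorem 3.4(ii)–(iv) can be weakened.*

*Proof.* We apply Theorem 5.2 with a suitable $a>p$.

- If $p<t$, take $a\in(p,t)$ and $M=N$. Then $\mathrm P(\Delta_t^N\ge1/50)\to1$.
- If $p<t+1$, take $a\in(p,t+1)$ and independent seeds, and use part (ii).
- If $p<2t$, take $a\in(p,2t)$ and $M=\min\{N,N^{t/a}\}$. Then $\mathrm E[(\Delta_t^N)^r]\ge c(M/N)^r$.
- If $p<t+r/2$, take $a\in(p,t+r/2)$ and $M=N$. Then $\mathrm E[(\Delta_t^N)^r]\ge c\min\{1,N^{t-a}\}$.

The last two bounds exceed $N^{-r/2}$ by a positive power of $N$. $\square$

**Remark 5.4.** With $a=9/2$, the model satisfies all the assumptions of [3]. For each record, the filter therefore converges almost surely at every time. By Fubini's theorem, the exceptional records almost surely have Lebesgue measure zero. Nevertheless, they contain a dense $G_\delta$ set from time five onwards, and from time four for independent seeds. Up to time three there are almost surely none.

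**Remark 5.5.** The requirement that $q$ does not depend on the data cannot simply be dropped. Replace the parent $x$ in (7) by $y_1$. With probability $1-(1-2c_\alpha)^N$, some $U_1^{(i)}$ equals $1/2-c_\alpha y^*$ for a point $y^*\in(-1,1)$. As $y_1\to y^*$, that particle tends to zero and its normalized weight tends to one. Hence $\Delta_1^N\ge1/2$, however large $a$ is.

### 5.3. Unsorted Particles

Let $m=2^{t-1}$. Add to the state of Section 5.1 a *mark* $b$, uniform on the signed unit vectors $\{\pm e_1,\dots,\pm e_m\}$. Under both $f$ and $q$, the mark is drawn independently at each time, as a second component of $U_s^{(i)}$. Take

$$
g(y\mid x,b)=2^{-m}\big(1+\tfrac12\,y\cdot b\big),\qquad y\in[-1,1]^m,
$$

and $K=[-1,1]^{mt}$. Assumptions 3.1–3.3 hold for every $p\in[2,a)$. Again, $\phi=|x|-1/2$ has exact value zero for every record.

**Theorem 5.6.** *Let $t\ge2$, $\ell_{t-1}(a)<a$ and $\ell_t(a)>a/2$. Then the unsorted filter for this model satisfies*

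$$
\liminf_{N\to\infty}\mathrm P\Big(\Delta_t^N\ge\tfrac1{50}N^{\min\{1,\,\ell_t(a)/a\}-1}\Big)>0.
$$

*Proof.* Write $\ell_s=\ell_s(a)$, and put

$$
M_s=N^{\min\{1,\ell_s/a\}},\qquad R_s=\max\{\sqrt N,M_s\}.
$$

Then $R_s=o(N)$ for $s<t$, and $N\prod_{u<s}R_u=N^{\ell_s}\ge M_s^a$ for $s\le t$.

We realize $2^t-1$ lineages together. One ends at time $t$ and causes the error. The others end earlier in heavy particles, whose weights we use to move the intervals of the lineages that continue.

*Step 1: candidates.* For $s\le t$, put $k_s=2^{t-s}$ and consider the points

$$
\xi_{s,h}=\frac{2h-1}{2k_s},\qquad1\le h\le k_s.
$$

All these points are distinct. The points $\xi_{u,h}$ with $u>s$ are exactly $r/k_s$ for $1\le r<k_s$.

Let $\delta<2^{-t-2}$ be a small constant, to be fixed below. A candidate of type $(s,h)$ is a lineage of length $s$ with the following properties:

- all its indices satisfy $|i_u/N-\xi_{s,h}|\le\delta$;
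- $H_\lambda(M_s)$ holds, and its last mark is $e_h$;
- it satisfies the *window conditions* $|NV_u^{(i_{u+1})}-i_u|\le\delta R_u$ for $u<s$.

Let $Z_{s,h}$ count these lineages. Positions, marks and resampling uniforms are independent, so Lemma 5.1 gives

$$
\mathrm EZ_{s,h}\ge cN^{\ell_s}M_s^{-a}\ge c.
$$

For the second moment, condition on the window conditions of $\lambda$, and sum the probabilities of the window conditions of $\lambda'$ over all $\lambda'$. Choose its indices backwards, starting with at most $N$ choices of $i_s'$. If $i'_{u+1}\ne i_{u+1}$, each choice of $i_u'$ contributes a factor at most $2\delta R_u/N$. If $i'_{u+1}=i_{u+1}$, at most $4\delta R_u+1$ choices of $i_u'$ are possible. The sum is therefore $O(N^{\ell_s})$, and Lemma 5.1 yields

$$
\mathrm E[Z_{s,h}^2]\le\mathrm EZ_{s,h}+CN^{2\ell_s}M_s^{-2a}\le C(\mathrm EZ_{s,h})^2.
$$

Different types use disjoint sets of indices, so their counts are independent. The number $Z=\prod_{s,h}Z_{s,h}$ of families containing one candidate of each type thus satisfies $\mathrm E[Z^2]\le C(\mathrm EZ)^2$. By (10), it remains to show that each family succeeds with conditional probability bounded away from zero.

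*Step 2: a linear system for $y_s$.* Condition on the own random numbers of a family, and choose the measurements in turn as before. Fix $s<t$, write $k=k_s$, and suppose that all members of length at least $s$ have been realized up to time $s$.

At this time, $k$ members end. The $h$th has index near $N(2h-1)/(2k)$, mark $e_h$ and $v\in[M_s,(1+\delta)M_s]$. The other $k-1$ members continue. The $r$th has index $j_r$ near $Nr/k$ and bounded $v$. It must be selected by a specified uniform $V_r$, which satisfies $|NV_r-j_r|\le\delta R_s$.

Let $v_i$ and $b_i$ be the ratio $f/q$ and the mark of particle $i$. Put

$$
\kappa_{ri}=\mathbf 1\{i<j_r\}+\tfrac12\mathbf 1\{i=j_r\}-V_r.
$$

The number $V_r$ is the midpoint of the interval of $j_r$ exactly when $\sum_i\kappa_{ri}v_i(1+y_s\cdot b_i/2)=0$. These $k-1$ conditions form the system

$$
\gamma+\tfrac12\Gamma y_s=0,\qquad\gamma_r=\sum_i\kappa_{ri}v_i,\qquad\Gamma_{rh}=\sum_i\kappa_{ri}v_i\,(b_i\cdot e_h).\tag{12}
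$$

Define a $(k-1)\times m$ matrix by $\Gamma^0_{rh}=\mathbf 1\{h\le r\}-r/k$ for $h\le k$, with the other columns zero. The successive differences of its first $k$ columns are the unit vectors of $\mathbb R^{k-1}$, so it has full row rank. Hence there is $\delta_0>0$, depending only on $t$, such that (12) is solvable and its least-norm solution lies in $[-1,1]^m$ whenever

$$
\big\|R_s^{-1}(\gamma,\Gamma)-(0,\Gamma^0)\big\|_{\max}<\delta_0.\tag{13}
$$

Here $\|\cdot\|_{\max}$ is the largest absolute entry.

*Step 3: the probability of (13).* We have $|V_r-r/k|\le2\delta$, and the rows of $\Gamma^0$ sum to zero. The members that end therefore contribute $M_s(0,\Gamma^0)+O(\delta M_s)$ to $(\gamma,\Gamma)$. Those that continue contribute $O(1)$.

Given the past, the remaining particles are independent, with $\mathrm Ev_i=1$ and $\mathrm E[v_ib_i]=0$. Also, $\sum_i\kappa_{ri}=j_r-\frac12-NV_r$. Consequently, for large $N$,

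$$
(\gamma,\Gamma)=M_s(0,\Gamma^0)+O(\delta R_s)+\sqrt N\,\zeta,\qquad
\zeta=\frac1{\sqrt N}\sum_{i\ \mathrm{free}}\kappa_{\cdot i}\otimes(v_i-1,\ v_ib_i).\tag{14}
$$

The term $O(\delta R_s)$ is fixed by the conditioning, and its constant depends only on $t$.

The covariance of $(v_i-1,v_ib_i)$ is diagonal, with entries $\operatorname{Var}v_i$ and $\mathrm E[v_i^2]/m$. By (9), these are bounded above and away from zero, uniformly in the parent. The matrix $N^{-1}\sum_{i\ \mathrm{free}}\kappa_{\cdot i}\kappa_{\cdot i}^{\mathsf T}$ is within $O(\delta)$ of the positive definite matrix $\Gamma^0(\Gamma^0)^{\mathsf T}/k$.

We can therefore fix $\delta$ so small that the eigenvalues of the covariance of $\zeta$ lie in a fixed compact subset of $(0,\infty)$, and the term $O(\delta R_s)$ is below $\delta_0R_s/2$. There are now two cases.

If $\ell_s>a/2$, then $R_s=M_s$ and $M_s/\sqrt N\to\infty$. By (14) and Chebyshev's inequality, (13) holds with probability $1-o(1)$.

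If $\ell_s\le a/2$, then $R_s=\sqrt N$, and $R_s^{-1}(\gamma,\Gamma)$ is $\zeta$ plus a bounded shift. The $v_i$ have uniformly bounded moments of an order greater than two, so Lyapunov's central limit theorem applies. Every sequence of conditionings with $N\to\infty$ has a subsequence along which the shift and the covariance converge. Along it, $R_s^{-1}(\gamma,\Gamma)$ has a nondegenerate Gaussian limit, which gives positive mass to the open set (13). The probability of (13) is thus bounded away from zero for large $N$, uniformly in the conditioning.

*Step 4: the error.* At each time $s<t$, choose the least-norm solution of (12). It does not depend on the free uniforms $V_s^{(i)}$ or on any later free numbers, so Step 3 applies again at the next time. With probability bounded away from zero, the whole family is realized.

Take $y_t=0$. The member of length $t$ has $v\in[M_t,2M_t]$ and $\phi(z_t)\le-1/4$, while $M_t/\sqrt N\to\infty$ and $M_t\le N$. The calculation in Step 3 of Theorem 5.2 gives $(\pi^N_{t|t},\phi)\le-M_t/(50N)$ with conditional probability $1-o(1)$. $\square$

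**Corollary 5.7.** *Let $p\ge2$. If $\ell_t(p)>p$, there is a model satisfying Assumptions 3.1–3.3 for which $\Delta_t^N$ of the unsorted filter does not tend to zero in probability. If $p/2<\ell_t(p)<p$, the exponent $\ell_t(p)/p-1$ in Theorem 4.1 cannot be lowered for this class of models.*

*Proof.* The function $\ell_t$ is continuous. In the first case, choose $a>p$ with $\ell_t(a)>a$, and apply Theorem 5.6 at the first time $t'\le t$ with $\ell_{t'}(a)\ge a$. Then use $\Delta_t^N\ge\Delta_{t'}^N$. In the second case, apply Theorem 5.6 with $a>p$ arbitrarily close to $p$. $\square$

## 6. Conclusion and Discussion

The moment conditions of [3] do not depend on time, but their counterparts for uniform convergence in the data do. Under Assumptions 3.1–3.3 and resampling by inversion, $p$ moments guarantee uniform mean square convergence for exactly $\lfloor p\rfloor$ steps with sorting, and for $(1+\log2)p+O(1)$ steps without it. No finite order suffices for all times. Sorting is commonly used to make a fixed-seed filter more regular in its input, yet it has the shorter guaranteed horizon.

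The lower bounds are worst-case statements, and they depend on how the random numbers are used. The essential feature is a null whose location in the space of random numbers moves with the parent particle. We have not determined the unsorted horizon for a fixed measurement dimension, or the behaviour at $\ell_t(p)=p$.
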